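# Constant-Modulus Matrices With Asymptotically Prescribed Spectrum and Coherence Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how the constant-modulus constraint restricts a large $M\times N$ measurement matrix when $M/N\to\gamma\in(0,1]$. For bounded singular values and coherence $O(M^{-1/2})$, the only asymptotic restrictions on the singular values and on the distribution of absolute column correlations are two moment identities. Any targets obeying them are realized at all large sizes by matrices with entries $\pm1/\sqrt M$, with vanishing error in every singular value. We also show that the limiting eigenvalue distributions of normalized symmetric sign matrices are exactly the centered laws with second moment at most one. As an application, we find the asymptotically best coherence-based support detection (SD) guarantee of orthogonal matching pursuit (OMP) for each bounded spectrum when $\gamma<1$. The results are existence theorems, without convergence rates.

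## I. Introduction

Measurement matrices implemented by phase shifters have entries of constant modulus. Duan, Kim, Dai, and Perrins [1] studied the random phase-rotated (RPR) ensemble, whose phases are independent and uniform. They used its coherence statistics to bound the SD performance of OMP and asked for new structured ensembles that improve on it. This raises a more basic question: what can a constant-modulus matrix achieve at all?

Two features matter in such a design. The column correlations govern the standard guarantee for OMP [2]. The singular values govern noise amplification and the performance of message-passing recovery, for which a flat spectrum is not always best [3]. Under column-norm constraints alone, the possible spectra are completely known [4]. With constraints on the entries, the design problem is often treated numerically [5].

Earlier rigorous results for constant-modulus matrices concern particular spectra. Random and pseudorandom symmetric sign matrices give the semicircle law [6], and patterned ones give certain other laws [7]. Square sign matrices of every order can have bounded condition number [8], and even condition number tending to one [9]. Difference sets [10] and resolvable designs [11] give flat spectra and attain the Welch bound [12] at special sizes. Without the modulus constraint, [13] comes within a constant factor of that bound at every rational aspect ratio.

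In this paper, we treat all bounded spectra and all compactly supported correlation distributions simultaneously, for proportional dimensions. To our knowledge, the spectral characterization alone is new.

The construction builds on several existing ideas. Spreading a sparse design by Hadamard matrices comes from Steiner and Kirkman frames [14], [11]. We also use the mutually unbiased bases of [15] and the graph packing theorem of [16]. The outline of equalizing amplitudes, packing, and rounding resembles, as we recall it, the construction of flat Littlewood polynomials in [17]. Our key step is Lemma 2, which equalizes the nonzero entries of any zero-diagonal symmetric matrix without changing its eigenvalue distribution.

## II. Spectrum and Coherence Statistics

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb C^{M\times N}$, $M\le N$, have unit-norm columns. It has *constant modulus* if all its entries have modulus $1/\sqrt M$. Its coherence is $\mu(\mathbf A)=\max_{i\ne j}|\mathbf a_i^*\mathbf a_j|$. Its *coherence statistic* $\nu_{\mathbf A}$ is the empirical distribution of $\sqrt M|\mathbf a_i^*\mathbf a_j|$ over $i\ne j$. Its *spectrum* is the nonincreasing list of normalized singular values
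$$s_i(\mathbf A)=\sqrt{M/N}\,\sigma_i(\mathbf A),\qquad i=1,\dots,M.$$
Computing $\|\mathbf A\|_F^2$ and $\|\mathbf A^*\mathbf A\|_F^2$ from the entries and from the singular values gives
$$\frac1M\sum_i s_i(\mathbf A)^2=1, \tag{1}$$
$$\int t^2\,d\nu_{\mathbf A}(t)=\frac N{N-1}\Big(\frac1M\sum_i s_i(\mathbf A)^4-\frac MN\Big). \tag{2}$$

A *sign matrix* has entries $\pm1$. All Hadamard matrices below are real. We begin with a known device, as used in [9].

**Lemma 1.** For every $n$ there is a real orthogonal $n\times n$ matrix $\mathbf O_n$ whose entries all have modulus $(1+O(n^{-1/10}))/\sqrt n$.

*Proof:* See Appendix B.

Suppose that the rows and the columns of a matrix $\mathbf Z$ are partitioned into groups. To *spread* $\mathbf Z$ is to replace each submatrix $\mathbf Z[I,J]$, for a row group $I$ and a column group $J$, by $\mathbf O_{|I|}\mathbf Z[I,J]\mathbf O_{|J|}^T$. This preserves the singular values. If $\mathbf Z$ is symmetric and the two partitions agree, it also preserves symmetry and the eigenvalues.

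If $\mathbf Z[I,J]$ has one entry $z$ and its other entries have absolute sum at most $\delta$, then every entry of the new submatrix has modulus
$$\frac{(|z|+O(\delta))\,(1+O(r^{-1/10}))}{\sqrt{|I||J|}},\qquad r=\min(|I|,|J|). \tag{3}$$
We therefore need sparse matrices whose nonzero entries have a prescribed modulus.

**Lemma 2.** Let $\mathbf E$ be a real symmetric $k\times k$ matrix with zero diagonal, $k\ge3$, and let $\eta\in(0,1)$. For every sufficiently small $c>0$, there are Hadamard matrices $\mathbf H_1,\dots,\mathbf H_k$ of a common order $h$ such that every nonzero entry of the block matrix
$$\tilde{\mathbf E}=\big[E_{ij}\mathbf H_i^T\mathbf H_j/h\big]_{i,j=1}^k$$
has modulus in $[(1-\eta)c,\,c]$. Any finite number of applications can be made with the same $h$.

*Proof:* See Appendix C.

The matrix $\mathbf D=\bigoplus_i\mathbf H_i/\sqrt h$ is orthogonal, and $\tilde{\mathbf E}=\mathbf D^T(\mathbf E\otimes\mathbf I_h)\mathbf D$. This has two consequences.

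- **(P1)** $\tilde{\mathbf E}$ has zero diagonal. Its eigenvalues are those of $\mathbf E$, and the diagonal entries of $\tilde{\mathbf E}^2$ are those of $\mathbf E^2$, each repeated $h$ times.
- **(P2)** Suppose $\mathbf E=\mathbf B^T\mathbf B-\mathbf I$ for a real constant-modulus matrix $\mathbf B$. Then $\tilde{\mathbf B}=(\mathbf B\otimes\mathbf I_h)\mathbf D=[B_{ri}\mathbf H_i/\sqrt h]_{r,i}$ has constant modulus. It has the singular values of $\mathbf B$, each repeated $h$ times, and $\tilde{\mathbf B}^T\tilde{\mathbf B}-\mathbf I=\tilde{\mathbf E}$.

In the following theorems, the dimensions tend to infinity along an arbitrary sequence, and the target lists may depend on the dimensions.

**Theorem 1.** Fix $C\ge1$. Let $\lambda_1\ge\dots\ge\lambda_n$ lie in $[-C,C]$ and satisfy
$$\frac1n\sum_i\lambda_i\to0,\qquad \frac1n\sum_i\lambda_i^2\to1.$$
Then there are symmetric $n\times n$ sign matrices $\mathbf S$ whose ordered eigenvalues satisfy
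$$\max_i\big|\lambda_i(\mathbf S/\sqrt n)-\lambda_i\big|\to0.$$

*Proof:* See Appendix D.

**Corollary 1.** A probability law on $\mathbb R$ is a weak limit of empirical eigenvalue distributions of $\mathbf S/\sqrt n$, for symmetric sign matrices $\mathbf S$ with $n\to\infty$, if and only if it has mean zero and second moment at most one.

*Proof:* The empirical distributions have second moment one and mean of modulus at most $n^{-1/2}$. Fatou's lemma and uniform integrability give necessity.

Conversely, let $\xi$ have such a law. Center $\xi\mathbf 1_{\{|\xi|\le L\}}$, which keeps the second moment at most one. Mix its law with mass $1/L$ split equally between two points $\pm z$, choosing $z$ to make the second moment one. These compactly supported laws converge weakly to that of $\xi$. Apply Theorem 1 to their quantiles and let $L\to\infty$ sufficiently slowly. ∎

Our main result is an asymptotic converse to (1) and (2).

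**Theorem 2.** Fix $C\ge1$, and let $M\le N$ with $M/N\to\gamma\in(0,1]$. Let $s_1\ge\dots\ge s_M$ lie in $[0,C]$ and satisfy
$$\frac1M\sum_i s_i^2\to1,\qquad \frac1M\sum_i s_i^4\to\kappa.$$
Put $\tau=\sqrt{\kappa-\gamma}$. Let $\nu$ be a compactly supported probability law on $[0,\infty)$ with $\int t^2d\nu=\tau^2$. Then there are $M\times N$ matrices $\mathbf A$ with entries $\pm1/\sqrt M$ such that

1. $\max_i|s_i(\mathbf A)-s_i|\to0$;
2. $\nu_{\mathbf A}\to\nu$ weakly;
3. $\sqrt M\,\mu(\mathbf A)\to\max\operatorname{supp}\nu$.

*Proof:* See Appendix E.

By (2), every matrix with unit-norm columns that satisfies conclusion 1 has $\mu(\mathbf A)\ge(\tau-o(1))/\sqrt M$. Taking $\nu$ to be the point mass at $\tau$ shows that two phases suffice to attain this bound asymptotically.

**Corollary 2.** Let $M\le N$ and $M/N\to\gamma\in(0,1]$. A compactly supported law $\nu$ on $[0,\infty)$ is the limiting coherence statistic of constant-modulus matrices with coherence $O(M^{-1/2})$ if and only if $\int t^2d\nu\ge1-\gamma$.

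*Proof:* Necessity follows from (2), because (1) implies $\sum_i s_i(\mathbf A)^4\ge M$. For sufficiency, put $\kappa=\gamma+\int t^2d\nu\ge1$. Apply Theorem 2 to a list with $\lfloor M/\kappa\rfloor$ entries equal to $\sqrt\kappa$ and all others zero. ∎

*Remark 1.* Multiplying the rows and columns by independent uniform phases changes neither the spectrum nor the coherence statistic. Theorem 2 thus gives random ensembles in which each entry has the same marginal law as an RPR entry.

*Remark 2.* We do not use the product bound in [1, Theorem 1]. Its proof treats all column correlations as independent, and the bound cannot hold for every $N$. For fixed $M$ and $M^{-1/2}<\delta<1$, it gives $\Pr(\mu(\mathbf A)<\delta)>0$ for all $N$ when its free parameter is large. By compactness of the sphere, that event is empty for large $N$.

## III. Support Detection Bounds for OMP

### A. Measurement Model and OMP Algorithm

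Let $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x\in\mathbb C^N$ has $K$ nonzero entries. OMP starts with the residual $\mathbf y$. At each iteration, it selects a column having the largest absolute correlation with the residual. The new residual is the component of $\mathbf y$ orthogonal to all selected columns. SD succeeds if the first $K$ selections form the support of $\mathbf x$. By [2], it succeeds for every such $\mathbf x$ whenever
$$\mu(\mathbf A)<\frac1{2K-1}. \tag{4}$$

### B. Support Detection Performance Guarantee

**Theorem 3.** Let $M$, $N$, and $(s_i)$ be as in Theorem 2, with $\tau>0$, which is automatic if $\gamma<1$. Fix $\epsilon\in(0,1)$. There are matrices with entries $\pm1/\sqrt M$ and $\max_i|s_i(\mathbf A)-s_i|\to0$ on which, for large $M$, OMP detects the support of every $K$-sparse signal with
$$K\le(1-\epsilon)\frac{\sqrt M}{2\tau}. \tag{5}$$
Conversely, for any matrices with unit-norm columns and $\max_i|s_i(\mathbf A)-s_i|\to0$, condition (4) fails for large $M$ when $K\ge(1+\epsilon)\sqrt M/(2\tau)$.

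*Proof:* Theorem 2 gives $\mu(\mathbf A)=(\tau+o(1))/\sqrt M$, so (5) implies (4). The converse follows from the lower bound $\mu(\mathbf A)\ge(\tau-o(1))/\sqrt M$. ∎

The coherence certificate therefore becomes available at $M\sim4(\kappa-\gamma)K^2$. For comparison, the sufficient condition stated in [1, Theorem 2] requires more than $2K^2\ln(KN)$ RPR measurements.

## IV. Numerical Examples

The table evaluates the limits in Theorems 2 and 3 at $\gamma=1/2$. The values come from the formulas, not from simulations.

| Limiting law of $s_i^2$ | $\kappa$ | Least limit of $\sqrt M\mu(\mathbf A)$ | Threshold of $M/K^2$ for (4) |
|---|---|---|---|
| Point mass at $1$ | $1$ | $0.707$ | $2$ |
| Equal masses at $1/2$ and $3/2$ | $5/4$ | $0.866$ | $3$ |
| Uniform on $[0,2]$ | $4/3$ | $0.913$ | $10/3$ |
| Marchenko–Pastur | $3/2$ | $1$ | $4$ |

The first row is the Welch bound. The last row is the limiting spectrum of the RPR ensemble, whose coherence is of order $\sqrt{(\ln N)/M}$. The logarithm can thus be removed while that spectrum is kept.

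## V. Conclusion and Discussion

For proportional dimensions, bounded spectra, and coherence $O(M^{-1/2})$, constant modulus imposes no asymptotic restriction on the spectrum and the coherence statistic beyond (1) and (2). This remains true with one-bit phase shifters.

There are three limitations. First, the construction uses very large fixed blocks, so it gives no useful estimate at practical sizes. Second, the case $M/N\to0$ and unbounded target lists are not covered. Third, the converse in Theorem 3 concerns the certificate (4), and OMP may succeed when that certificate fails. In particular, $O(K\ln N)$ random measurements suffice for a single fixed signal [18], whereas Theorem 3 covers all signals at once.

## Appendix A: Auxiliary Results

We use the following known facts.

**(F1)** [19] For odd $p\ge3$, a Hadamard matrix of order $2^tp$ exists for $t=4\lceil\frac16\log_2\frac{p-1}2\rceil+2$. By doubling, one exists whenever $2^t\ge64p^{2/3}$.

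For large $n$, choose $2^t\in[64n^{2/5},128n^{2/5})$ and the least odd $p\ge n/2^t$. This gives a Hadamard order in $[n,\,n+256n^{2/5}]$.

**(F2)** [20] The maximum number of mutually orthogonal Latin squares of order $q$ tends to infinity with $q$.

**(F3)** [16] Fix $\ell$ and $\eta>0$, and let $v$ be sufficiently large. Consider any family of $v$-vertex graphs whose components have at most $\ell$ vertices and which have at most $(1-\eta)\binom v2$ edges in total. Then the vertices of each graph can be labeled bijectively by $1,\dots,v$ so that no pair of labels is an edge in two graphs. This is the bounded-component case of the packing theorem in [16].

**(F4)** [21] If $\mathbf W$ has independent centered entries, then for an absolute constant $C_0$,
$$\mathbb E\|\mathbf W\|\le C_0\Big[\max_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EW_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EW_{ij}^4\Big)^{1/4}\Big].$$

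**(F5)** Let $\boldsymbol\Lambda$ be a real diagonal $n\times n$ matrix of bounded norm. There is an orthogonal $\mathbf V$ such that all entries of $\mathbf V$ and of $\mathbf V\boldsymbol\Lambda\mathbf V^T-(\operatorname{tr}\boldsymbol\Lambda/n)\mathbf I$ are $O(\sqrt{(\ln n)/n})$.

To see this, take $\mathbf V$ Haar distributed, with rows $\mathbf v_i$. Each $\mathbf v_i$ and each $(\mathbf v_i+\mathbf v_j)/\sqrt2$, $i\ne j$, is uniform on the sphere. Apply Lévy's concentration inequality to the coordinate functions and to $\mathbf u\mapsto\mathbf u^T\boldsymbol\Lambda\mathbf u$, then use a union bound and polarization.

We also need to divide a target list into representative pieces. The $p$th moment of a list is the average of the $p$th powers of its entries.

**Lemma 3.** Consider lists in $[-C,C]$ of length $n\to\infty$ whose $p$th moments converge to $\alpha_p$ for all $p$ in a given subset of $\{1,2,4\}$. Fix $\eta\in(0,1)$ and an integer $k\ge1/\eta$. There is a finite set of nonincreasing lists of length $k$ in $[-C,C]$, called *types*, with moments $\alpha_p+O(\eta)$ and the following property.

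Fix a positive integer $d$, and let $P=P(n)$ be nonnegative integers with $n-Pkd\to\infty$. For large $n$, the list splits into $P$ *packets* and a *remainder*. Each packet is entrywise within $\eta$ of $d$ copies of one type. The remainder has moments $\alpha_p+O(\eta)$.

The implied constants depend only on $C$. Nonnegative lists have nonnegative types.

*Proof:* Sort the list as $x_1\ge\dots\ge x_n$ and put $g=\lfloor n/k\rfloor$. Form the sublists
$$(x_j,x_{j+g},\dots,x_{j+(k-1)g}),\qquad j=1,\dots,g.$$
Any two of them interlace, so their sums of $p$th powers differ by at most the total variation of $x^p$ on $[-C,C]$. Each sublist therefore has moments $\alpha_p+O(1/k)+o(1)$.

Define its type by rounding its entries toward zero to multiples of $\eta$. Only finitely many types can occur. Bundle sublists of equal type, $d$ at a time. Only a bounded number of sublists remain unbundled, so $P$ packets are available. The remainder has length tending to infinity and consists of whole sublists and fewer than $k$ further entries. This gives its moments. ∎

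## Appendix B: Proof of Lemma 1

It suffices to consider large $n$. By (F1), there is a Hadamard matrix of order $n+d$ with $d=O(n^{2/5})$. Normalize it to be orthogonal and write it as
$$\begin{bmatrix}\mathbf P&\mathbf F\\ \mathbf G&\mathbf Q\end{bmatrix},\qquad \mathbf P\in\mathbb R^{d\times d}.$$
Then $\|\mathbf P\|\le d/\sqrt n\le1/2$. Put $\mathbf O_n=\mathbf Q-\mathbf G(\mathbf I+\mathbf P)^{-1}\mathbf F$.

For $\mathbf x\in\mathbb R^n$, let $\mathbf z=-(\mathbf I+\mathbf P)^{-1}\mathbf F\mathbf x$. The displayed matrix maps $(\mathbf z,\mathbf x)$ to $(-\mathbf z,\mathbf O_n\mathbf x)$. Hence $\|\mathbf O_n\mathbf x\|=\|\mathbf x\|$.

The rows of $\mathbf G$ and the columns of $\mathbf F$ have norm at most $\sqrt{d/n}$. Each entry of $\mathbf O_n-\mathbf Q$ therefore has modulus at most $2d/n=O(n^{-3/5})$. The entries of $\mathbf Q$ have modulus $(n+d)^{-1/2}$, and the lemma follows. ∎

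## Appendix C: Proof of Lemma 2

We first recall the construction of [15]. Let $q$ be a large Hadamard order. By (F2), a set of $q^2$ points has $k+1$ partitions into lines of size $q$ such that lines from different partitions meet exactly once. Placing a normalized Hadamard matrix on each line gives orthogonal matrices $\mathbf W_0,\dots,\mathbf W_k$. For $i\ne j$, all entries of $\mathbf W_i^T\mathbf W_j$ are $\pm1/q$.

The matrices $q\mathbf W_0^T\mathbf W_i$, $1\le i\le k$, are therefore Hadamard matrices of order $q^2$. Any two of them, say $\mathbf H$ and $\mathbf H'$, are *unbiased*: all entries of $\mathbf H^T\mathbf H'/q^2$ are $\pm1/q$.

For each pair $e=\{i,j\}$, put $g_e=|E_{ij}|$ if $E_{ij}\ne0$, and $g_e=1$ otherwise. For a real parameter $L\to\infty$, (F1) provides Hadamard orders $q_e=(1+o(1))L/g_e$.

For each $e$, choose Hadamard matrices $\mathbf H_1^e,\dots,\mathbf H_k^e$ of order $q_e^2$. Take the two indexed by $e$ to be equal and every other pair to be unbiased. Set
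$$\mathbf H_i=\bigotimes_e\mathbf H_i^e,\qquad h=\prod_e q_e^2.$$

If $e=\{i,j\}$, the $e$th tensor factor of $\mathbf H_i^T\mathbf H_j/h$ is the identity. Every other factor $f$ has entries $\pm1/q_f$. The nonzero entries in block $(i,j)$ of $\tilde{\mathbf E}$ thus have modulus
$$\frac{g_eq_e}{\prod_fq_f}=(1+o(1))\,L^{1-\binom k2}\prod_fg_f.$$
The leading term does not depend on $e$. Choose $L$ to make it equal to $(1-\eta/2)c$. Since $k\ge3$, we have $L\to\infty$ as $c\to0$, which proves the first assertion.

Tensoring every $\mathbf H_i$ with the same Hadamard matrix replaces $\tilde{\mathbf E}$ by $\tilde{\mathbf E}\otimes\mathbf I$. Finitely many orders $h$ can therefore all be replaced by their product. ∎

## Appendix D: Proof of Theorem 1

Fix a small $\eta>0$. We obtain error $O(\eta^{1/4})$ for all large $n$. Letting $\eta\to0$ sufficiently slowly then proves the theorem.

Constants in $O(\eta)$ and $O(\eta^{1/4})$ depend only on $C$. Constants in bounds involving $n$ may also depend on $\eta$. We use the fact that sorting two lists does not increase their maximum entrywise distance. The *graph* of a zero-diagonal symmetric matrix has an edge $\{i,j\}$ whenever entry $(i,j)$ is nonzero.

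*Step 1: Blocks.* Let $k\ge\max(4,1/\eta)$ be a power of two. Take the types of Lemma 3 for the first and second moments. Shift each type by $O(\eta)$ to obtain a list $\boldsymbol\theta$ of mean zero. With $\mathbf H$ a Hadamard matrix of order $k$, put
$$\mathbf E=\mathbf H\operatorname{diag}(\boldsymbol\theta)\mathbf H^T/k.$$
This matrix has zero diagonal, and $(\mathbf E^2)_{ii}=1+O(\eta)$.

Apply Lemma 2 to all these matrices with common $c$ and $h$. We obtain *blocks* $\tilde{\mathbf E}$ of order $\ell=kh$. By (P1), each row of a block has squared norm $1+O(\eta)$. It therefore has at most $(1+O(\eta))/c^2$ nonzero entries. The numbers $c$ and $\ell$ do not depend on $n$.

*Step 2: Packing.* For a constant $C_1$ specified below, choose a multiple $v$ of $\ell$ with $v\sim(1+C_1\eta)\sqrt n/c$. Put
$$R=\lfloor(n-n^{3/5})/v\rfloor,\qquad n_0=n-Rv\sim n^{3/5}.$$
Use Lemma 3 with $d=h$ to extract $Rv/\ell$ packets. Let $\mathbf Z_1$ be the direct sum of the corresponding blocks. Its eigenvalues match the entries of the packets within $O(\eta)$.

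Divide the blocks into $R$ *layers*, each with $v$ indices. The graphs of the layers have components of size at most $\ell$. Together they have at most $(1+O(\eta))n/(2c^2)$ edges. Choose $C_1$, depending only on $C$, so that this is at most $(1-\eta)\binom v2$ for large $n$.

Apply (F3), and let group $I_x$ consist of the indices with label $x$. Each group has one index from every layer. Thus $\mathbf Z_1[I_x,I_x]=\mathbf 0$. For $x\ne x'$, the submatrix $\mathbf Z_1[I_x,I_{x'}]$ has at most one nonzero entry, of modulus at most $c$.

*Step 3: The remainder.* Shift the $n_0$ remaining targets by $O(\eta)$ so that their sum is zero. By (F5), they are the eigenvalues of a symmetric matrix $\mathbf Z_0$ with entries $O(n^{-3/10}\sqrt{\ln n})$.

Put $\mathbf Z=\mathbf Z_1\oplus\mathbf Z_0$, and distribute the new indices as evenly as possible among the groups. Each group receives $O(n^{1/10})$ indices and has size $(1+o(1))n/v$. Between any two groups, equal or distinct, the entries of $\mathbf Z_0$ have absolute sum $O(n^{-1/10}\sqrt{\ln n})=o(1)$.

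*Step 4: Spreading.* Spread $\mathbf Z$ to obtain a symmetric matrix $\mathbf X$. Its eigenvalues match the targets within $O(\eta)$. By (3),
$$\max_{a,b}|X_{ab}|\le(c+o(1))\frac vn\le\frac{1+O(\eta)}{\sqrt n}. \tag{6}$$

We also need a lower bound on every row norm. Let $a\in I_x$, and let $\mathbf u$ be the corresponding row of $\mathbf O_{|I_x|}$. The $R$ original indices of $I_x$ belong to different blocks, and $\mathbf Z_0^2$ is positive semidefinite. Hence
$$\sum_bX_{ab}^2=\mathbf u\,\mathbf Z^2[I_x,I_x]\,\mathbf u^T\ge\sum_{i\in I_x\text{ original}}u_i^2\,(\mathbf Z_1^2)_{ii}\ge1-O(\eta). \tag{7}$$
The last step uses Lemma 1 and $R/|I_x|\to1$.

*Step 5: Rounding.* By (6), there is $\beta=1+O(\eta)$ such that $\mathbf Y=\mathbf X/\beta$ has entries of modulus at most $n^{-1/2}$. Choose independent signs $S_{ab}$, $a\le b$, with means $\sqrt n\,Y_{ab}$, and extend them symmetrically.

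Let $\mathbf W=\mathbf S/\sqrt n-\mathbf Y$. Then $\mathbb EW_{ab}^2=1/n-Y_{ab}^2$. By (7), the variances in each row and column sum to $O(\eta)$. Since $|W_{ab}|\le2/\sqrt n$, we also have $\sum_{a,b}\mathbb EW_{ab}^4=O(\eta)$.

Apply (F4) separately to the upper triangular part and the strictly lower triangular part of $\mathbf W$. This gives $\mathbb E\|\mathbf W\|=O(\eta^{1/4})$. Some realization satisfies the same bound, and Weyl's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 2

*Step 0: Reductions.* By a diagonal argument, it suffices to treat
$$\tau>0,\qquad \nu=\sum_{l=1}^Lp_l\,\delta_{t_l},\qquad p_l,t_l>0. \tag{8}$$
Indeed, if $\tau>0$, push $\nu$ forward under $t\mapsto\zeta(\lfloor t/\zeta\rfloor+1)$ and rescale to restore its second moment. As $\zeta\to0$, these laws converge weakly to $\nu$, and the maxima of their supports converge to that of $\nu$.

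If $\tau=0$, then $\kappa=\gamma=1$ and $\nu=\delta_0$. Multiply $s_i$ by $\sqrt{1+(-1)^i\zeta}$ and re-sort. Alternating sums of a bounded monotone list are bounded, so the second and fourth moments now tend to $1$ and $1+\zeta^2$. Apply case (8) with the law $\delta_\zeta$, and let $\zeta\to0$.

Assume (8) and fix a small $\eta>0$. Constants in $O(\eta)$ now depend only on $C$, $\gamma$, and $\nu$. Constants in bounds involving $M$ may also depend on $\eta$.

*Step 1: Blocks.* Take the types of Lemma 3 for the second and fourth moments, with $k$ sufficiently large. Normalize a type $\boldsymbol\theta$ to have second moment one and give its entries alternating signs. The resulting list lies in $[-2C,2C]$ and has mean of modulus at most $2C/k$.

Theorem 1 holds uniformly over such lists as $k\to\infty$, since a sequence of exceptions would contradict it. We can thus fix $k$ so that every type has a $k\times k$ sign matrix $\mathbf S_\theta$ for which $\mathbf S_\theta/\sqrt k$ has singular values $\theta_i+O(\eta)$.

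Next choose Hadamard orders $b_1<b_2$ and a positive integer $a\le b_1$ such that, for large $M$,
$$\frac{b_1}a\le\frac NM\le\frac{b_2}a,\qquad \frac{b_j}a=\frac1\gamma+O(\eta). \tag{9}$$
For example, take $b_1$ large, $a=\min(b_1,\lfloor\gamma b_1\rfloor+1)$, and $b_2\in(a/\gamma,(1+\eta)a/\gamma)$, using (F1).

Let $\mathbf P_j$ consist of $a$ rows of a Hadamard matrix of order $b_j$. Put
$$\mathbf B=(\mathbf S_\theta\otimes\mathbf P_j)/\sqrt{ka}.$$
This is a $ka\times kb_j$ constant-modulus matrix. Its spectrum consists of the values $\theta_i+O(\eta)$, each repeated $a$ times.

For every type, every $j\in\{1,2\}$, and every level $l$, apply Lemma 2 to $\mathbf B^T\mathbf B-\mathbf I$ with amplitude $ct_l$. Use one sufficiently small $c$ and a common $h$. By (P2), we obtain constant-modulus *blocks* $\tilde{\mathbf B}$ with $m=kah$ rows and $\ell_j=kb_jh$ columns.

At level $l$, the nonzero entries of $\tilde{\mathbf B}^T\tilde{\mathbf B}-\mathbf I$ have modulus $(1+O(\eta))ct_l$. By (2) and (9), the squared Frobenius norm of this matrix is $(1+O(\eta))m\tau^2/\gamma^2$. Its graph therefore has
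$$(1+O(\eta))\frac{m\tau^2}{2\gamma^2c^2t_l^2} \tag{10}$$
edges, for either width.

*Step 2: Packing.* For a constant $C_1$ specified below, put
$$w=\Big\lfloor\frac{(1+C_1\eta)\sqrt M}{cm}\Big\rfloor,\qquad R=\Big\lfloor\frac{M-M^{3/5}}{wm}\Big\rfloor.$$
By (9), some choice of $w$ widths from $\{\ell_1,\ell_2\}$ has a sum $v$ with
$$0\le wmN/M-v\le\ell_2.$$
In particular,
$$v\sim\frac{(1+C_1\eta)\sqrt M}{\gamma c},\qquad R\sim\frac{c\sqrt M}{1+C_1\eta}. \tag{11}$$

Use Lemma 3 with $d=ah$ to extract $Rw$ packets, and represent each by a block of its type. Arrange the blocks in $R$ layers, each containing $w$ blocks with the chosen widths. Assign level $l$ to a fraction $p_lt_l^2/\tau^2+o(1)$ of the blocks. This is possible because $\sum_lp_lt_l^2=\tau^2$.

Let $\mathbf Z_1$ be the direct sum of all the blocks. Its singular values are $\sqrt{N/M}\,(s_i+O(\eta))$, where $s_i$ runs over the entries of the packets.

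By (10) and $Rwm\sim M$, the level-$l$ blocks have $(1+O(\eta))p_lM/(2\gamma^2c^2)$ edges in total. In view of (11), we can choose $C_1$, independently of $\eta$, so that all layers together have at most $(1-\eta)\binom v2$ edges. Apply (F3) to label the columns of each layer by $1,\dots,v$. A fraction $p_l+O(\eta)$ of all label pairs then carries an edge of level $l$, and no pair carries two edges.

Form $v$ column groups according to the labels. Form $Rm$ row groups, where group $(y,i)$ consists of the $i$th rows of the $w$ blocks in layer $y$.

A column group contains exactly one column of layer $y$, and that column lies in exactly one block. Therefore each submatrix of $\mathbf Z_1$ indexed by a row group and a column group has **exactly one** nonzero entry, equal to $\pm1/\sqrt m$.

*Step 3: The remainder.* Put $M_0=M-Rwm$ and $N_0=N-Rv$. Then
$$M_0\sim M^{3/5},\qquad 0\le N_0-(N/M)M_0=O(\sqrt M).$$
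In particular, $N_0\ge M_0$. Scale the $M_0$ remaining targets so that their squares sum to $N_0$. By Lemma 3, the scale factor is $\sqrt{N/M}\,(1+O(\eta))$. Place the scaled values on the diagonal of an $M_0\times N_0$ matrix $\boldsymbol\Sigma$.

Apply (F5) to $\boldsymbol\Sigma^T\boldsymbol\Sigma$, whose trace is $N_0$, and put $\mathbf Z_0=\boldsymbol\Sigma\mathbf V^T$. All entries of $\mathbf Z_0$ and of $\mathbf Z_0^T\mathbf Z_0-\mathbf I$ are $O(M^{-3/10}\sqrt{\ln M})$.

Let $\mathbf Z=\mathbf Z_1\oplus\mathbf Z_0$, which has size exactly $M\times N$. Distribute the new rows and columns as evenly as possible among the groups. Each group receives $O(M^{1/10})$ of them. For either $\mathbf Z_0$ or $\mathbf Z_0^T\mathbf Z_0-\mathbf I$, the entries indexed by any two groups thus have absolute sum $O(M^{-1/10}\sqrt{\ln M})$.

*Step 4: Spreading.* Spread $\mathbf Z$ to obtain $\mathbf X$. Its singular values satisfy
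$$\max_i\big|\sqrt{M/N}\,\sigma_i(\mathbf X)-s_i\big|=O(\eta). \tag{12}$$
The row groups have size $w+O(M^{1/10})$ and the column groups have size $R+O(M^{1/10})$. Both sizes are of order $\sqrt M$. Since $Rwm=M-O(M^{3/5})$, formula (3) gives
$$|X_{ri}|=\frac{1+O(M^{-1/20})}{\sqrt M}\qquad\text{for all }r,i. \tag{13}$$

The matrix $\mathbf X^T\mathbf X-\mathbf I$ is obtained by spreading $\mathbf Z^T\mathbf Z-\mathbf I$ over the column groups. Let $\mathbf x_i$ and $\mathbf x_j$ be distinct columns of $\mathbf X$. By (3) and (11), uniformly in $i$ and $j$,
$$\sqrt M\,|\mathbf x_i^T\mathbf x_j|=\begin{cases}t_l+O(\eta),&\text{if their labels carry an edge of level }l,\\ o(1),&\text{otherwise.}\end{cases} \tag{14}$$
The second case includes equal labels. The column groups have asymptotically equal sizes, so level $l$ accounts for a fraction $p_l+O(\eta)$ of the column pairs.

*Step 5: Rounding.* Let $\beta=\sqrt M\max_{r,i}|X_{ri}|=1+O(M^{-1/20})$ and $\mathbf Y=\mathbf X/\beta$. Choose independent entries $A_{ri}\in\{\pm1/\sqrt M\}$ with means $Y_{ri}$. By (13), their variances are $O(M^{-1-1/20})$. Since $N=O(M)$, (F4) gives
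$$\mathbb E\|\mathbf A-\mathbf Y\|=O(M^{-1/80}).$$

For $i\ne j$, the correlation $\mathbf a_i^T\mathbf a_j$ has mean $\mathbf x_i^T\mathbf x_j/\beta^2$. It is a sum of $M$ independent terms of modulus $1/M$, with variances
$$M^{-2}-Y_{ri}^2Y_{rj}^2=O(M^{-2-1/20}).$$
Bernstein's inequality gives, for some $c'>0$,
$$\Pr\Big(\big|\mathbf a_i^T\mathbf a_j-\mathbf x_i^T\mathbf x_j/\beta^2\big|>M^{-1/2-1/100}\Big)\le2e^{-c'M^{3/100}}.$$

By Markov's inequality and a union bound over the column pairs, there are realizations with
$$\|\mathbf A-\mathbf X\|=o(1),\qquad \max_{i\ne j}\big|\mathbf a_i^T\mathbf a_j-\mathbf x_i^T\mathbf x_j\big|=o(M^{-1/2}).$$
Thus (12) and (14) also hold for $\mathbf A$. Letting $\eta\to0$ sufficiently slowly gives all three conclusions. ∎
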